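# Affine Equivalence of Generalized Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lassez and McAloon showed how to decide in polynomial time whether two systems of linear equations, inequalities and negative constraints have the same solution set. We ask when the two solution sets are the same up to an affine change of variables. For rational coefficients we give a randomized algorithm, with one-sided error, that runs in quasipolynomial time. There is no restriction on the dimension or on the number or length of the negative constraints. The problem is at least as hard as graph isomorphism. The algorithm also decides whether two unordered families of rational subspaces are linearly equivalent, and whether two unordered families of rational matrices are simultaneously conjugate. Its analysis uses the classification of finite simple groups.

## 1 Introduction

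A constraint solver should recognize a problem that it has already seen. The canonical form of [Lassez, McAloon] achieves this for generalized linear constraints, provided that the problem comes back in the same variables. Negative constraints cost little there, because they are independent and can be treated one at a time. Suppose now that the variables have undergone an unknown affine substitution. The negative constraints must then be matched all together, and it is natural to ask whether the combinatorial explosion returns.

Several neighboring questions have been studied. Affine equivalence of polytopes is at least as hard as graph isomorphism [Kaibel, Schwartz], and linear equivalence of finite sets of vectors reduces to it [Bremner et al.]. A negative constraint, however, supplies a subspace with no distinguished vectors. Equivalence of unordered families of subspaces is shown to be at least as hard as graph isomorphism in [King et al.], where the algorithms concern ordered families. A prescribed matching can be tested in polynomial time by module isomorphism [Chistov et al.], which gives a factorial bound. We know of no subexponential bound in the literature for general subspaces. Over finite fields the problem contains code equivalence, which [Babai] lists as beyond the reach of his quasipolynomial algorithm.

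In this paper we obtain a randomized quasipolynomial bound for rational input. We maintain a permutation group that contains all the true symmetries, and shrink it until nothing else remains. For semisimple data this is done numerically, by passing from linear to nearly unitary equivalence as in [Allen-Zhu et al.]. General data are first reduced to semisimple data by an exact descent. It works one layer at a time, like the algorithms of [Luks] for strings and of Belitskii for matrix problems [Sergeichuk].

The main difficulty is that every round of the descent may multiply the lengths of the numbers involved. Our Halving Theorem shows that logarithmically many rounds suffice.

## 2 Equivalence and Permutation Groups

*Quasipolynomial* means $\exp((\log N)^{O(1)})$, where $N$ is the input length. Such bounds are closed under composition. Spaces and algebras are finite dimensional, and rational unless otherwise stated.

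We use the standard polynomial time algorithms for permutation groups, including chief series, composition series and random elements [Seress]. A group $G\le \mathrm{Sym}(m)$ will always be generated by the transversals of a stabilizer chain. Each element is then a product of at most $m$ generators, and averages over $G$ in a representation can be computed along the chain.

Radicals and central idempotents of rational algebras, and decompositions of modules over finite fields, can be found in randomized polynomial time [Rónyai]. A rational algebra is spanned by its units, and units lift along surjections of algebras.

We also need the following five results.

**(F1)** Given a permutation group and two colorings of its domain, the coset carrying one coloring to the other can be computed in quasipolynomial time [Babai].

**(F2)** Let $\mathcal B\subseteq \mathrm{Hom}(\mathbb Q^r,\mathbb Q^s)$ be a linear space. For some $d\le\max(r,s)+1$, the space $\mathcal B\otimes \mathrm{End}(\mathbb Q^d)$ contains a map whose kernel has dimension $d\cdot\max_W(\dim W-\dim \mathcal BW)$ [Ivanyos et al.].

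**(F3)** For square integer matrices $A_i$, put $\Phi(Z)=\sum A_iZA_i^*$ and $\mathrm{cap}=\inf_{Z\succ0}\det\Phi(Z)/\det Z$. If the span of the $A_i$ contains an invertible matrix, then $\mathrm{cap}>0$. In that case a $Z\succ0$ with $\det\Phi(Z)/\det Z\le e^{\varepsilon}\,\mathrm{cap}$ can be found in time polynomial in the input length and $\log(1/\varepsilon)$ [Allen-Zhu et al.].

**(F4)** A nonabelian finite simple group with a faithful complex projective representation of degree $d$ is alternating or has order $\exp(O(\log^2d))$. This follows from the classification and [Landazuri, Seitz].

**(F5)** There is an absolute constant $C$ such that, for $\kappa\ge 2$ and $x\ge\kappa^C$, every reduced class modulo $\kappa$ contains at least $x/(C\varphi(\kappa)\log x)$ primes up to $x$, except possibly the classes in the kernel of one real nonprincipal character [Thorner, Zaman].

## 3 Equivalence and Linear Arithmetic Constraints

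A system of *generalized linear constraints* consists of linear equations, weak and strict inequalities, and negative constraints $\overline{\{Cx=d\}}$, each of which excludes an affine subspace. Two systems are *affinely equivalent* if an affine bijection between the affine hulls of their real solution sets carries one solution set onto the other.

For example, take variables $u,v\in\mathbb R^n$ and the constraints
$$\overline{\{u=0\}},\quad\overline{\{v=0\}},\quad\overline{\{v=u\}},\quad\overline{\{v=B_iu\}}\quad(i=1,\dots,m).$$
An affine bijection that preserves each of the first three has the form $(u,v)\mapsto(hu,hv)$. It replaces $B_i$ by $hB_ih^{-1}$. So negative constraints alone already involve the conjugacy of unordered families of matrices.

**Theorem 1 (Affine Equivalence Theorem)** *Affine equivalence of two systems of generalized linear constraints with rational coefficients can be decided in randomized quasipolynomial time. Inequivalent systems are never accepted. For equivalent systems a rational equivalence is returned with probability at least $2/3$.*

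We deduce this from a statement about matrices.

**Theorem 2 (Symmetry Theorem)** *Given $G\le\mathrm{Sym}(m)$ and rational $n\times n$ matrices $x_1,\dots,x_m$, let $H$ be the group of all $g\in G$ for which some invertible $u$ satisfies $ux_iu^{-1}=x_{g(i)}$ for every $i$. A randomized quasipolynomial algorithm returns elements of $H$, with rational matrices $u$, that generate $H$ with probability at least $2/3$.*

For fixed $g$ the condition on $u$ is linear. Hence a real invertible solution exists only if a rational one does, and a random rational solution is then invertible with high probability.

Theorem 2 also decides whether two lists $(x_i)$ and $(y_i)$ are conjugate up to $G$. Apply it to the matrices $x_i\oplus0,\ 1\oplus0,\ 0\oplus y_i,\ 0\oplus1$ and the group $G\wr \mathrm{Sym}(2)$, and look for a generator that exchanges the two halves.

It applies to subspaces $U_i\subseteq V$ as well. On $V\oplus\bigoplus U_i$, take the projections onto the summands and the inclusions $U_i\to V$. A matrix that permutes these according to $g$ is the same thing as an automorphism of $V$ carrying each $U_i$ to $U_{g(i)}$.

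*Proof of Theorem 1.* Compute the canonical forms of [Lassez, McAloon]. Apart from trivial cases, both solution sets are then full dimensional in the same $\mathbb R^d$. Each has the form $\Sigma=\mathrm{cl}\,\Sigma\setminus\bigcup A_j$. Here $\mathrm{cl}\,\Sigma$ is given by its facets, and the $A_j$ are incomparable affine subspaces with $A_j=\mathrm{Aff}(A_j\cap\mathrm{cl}\,\Sigma)$. The $A_j$ are thus the irreducible components of the Zariski closure of $\mathrm{cl}\,\Sigma\setminus\Sigma$. So an affine bijection is an equivalence exactly when it matches the facet half-spaces and matches the $A_j$.

Homogenize in $\mathbb R^{d+1}$ and add the half-space $x_0\ge0$, which must correspond to itself. Forget the orientations for a moment. Theorem 2 gives a rational map $h$ between the two resulting families of subspaces, if there is one. It also gives the symmetries of the first family.

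To restore the orientations, let $\Lambda$ be the algebra of maps preserving every subspace of the first family. It multiplies the form defining the $i$th half-space by a homomorphism $\chi_i:\Lambda\to\mathbb Q$. Distinct homomorphisms are jointly surjective. Hence the sets of half-spaces reversed by real units are exactly the unions of classes of equal $\chi_i$, and each such set is reversed by a rational unit.

We therefore know generators for the action of all real symmetries on the subspaces and on the two sides of each bounding hyperplane. By (F1) we decide whether one of them carries the first orientation to the pullback of the second under $h$. If so, we realize its permutation by a rational map, correct the signs by a unit of $\Lambda$, and compose with $h$. ∎

## 4 Descent

Throughout this section and the next, $G$ is fixed.

### Pencils

A *pencil* is a linear map $z:F\to\mathrm{Hom}(X,Y)$, where $F$ is a $G$-module. A *symmetry over $g$* is a pair of invertible maps $(u,u')$ with $u'z(f)u^{-1}=z(gf)$ for all $f$. Let $H(z)$ be the group of those $g$ that have a symmetry. Let $\mathrm{End}(z)$ be the algebra of pairs with $u'z(f)=z(f)u$.

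The pencil is *reduced* if the maps $z(f)$ have no common kernel and their images span $Y$. In that case $\mathrm{End}(z)$ acts faithfully on $X$ and on $Y$. The pencil is *semisimple* if $z(F)$ contains an invertible $B$ and $B^{-1}z(F)$ generates a semisimple algebra. The algebra generated does not depend on $B$.

**Lemma 1** *Let $z$ be reduced and let $G$ act on an algebra $T$. Suppose that $T$ acts on $X$, and on the right of $F$, with $z(ft)=z(f)t$ and $g(ft)=(gf)(gt)$. Then every symmetry over $g$ satisfies $utu^{-1}=gt$ on $X$. The same holds on the side of $Y$.*

*Proof.* Both $z(gf)\,utu^{-1}$ and $z(gf)(gt)$ equal $u'z(ft)u^{-1}$, and the maps $z(gf)$ have no common kernel. The other side is dual. ∎

The *blow-up* $z^{p,q}$ is the pencil $F\otimes\mathrm{Hom}(\mathbb Q^q,\mathbb Q^p)\to\mathrm{Hom}(X^q,Y^p)$, with $G$ acting on $F$ only. If $z$ is reduced, Lemma 1 for the two matrix algebras gives $H(z^{p,q})=H(z)$.

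The next lemma refines the Harder–Narasimhan filtration. The computation in it is the Wong sequence method used in [Ivanyos et al.].

**Lemma 2** *For a reduced pencil one can compute flags $0=X_0\subset\dots\subset X_r=X$ and $Y_k=z(F)X_k$ such that each layer $z_k:F\to\mathrm{Hom}(X_k/X_{k-1},Y_k/Y_{k-1})$ has a semisimple blow-up. The flags are preserved by every invertible pair with $u'z(F)u^{-1}=z(F)$.*

*Proof.* For $s>0$ the function $s\dim U-\dim z(F)U$ is supermodular, so it has a least maximizer $U_s$. As $s$ grows, $U_s$ increases from $0$ to $X$. The jumps occur at fractions $s=q/p$ with $p\le\dim X$ and $q\le\dim Y$. At a jump both neighboring subspaces are maximizers.

Let $\mathcal B$ be the image of $z^{pd,qd}$. The maximizers of $\dim W-\dim\mathcal BW$ are the spaces $U^{qd}$, where $U$ is a maximizer for $q/p$. Choose $d$ and a random $B\in\mathcal B$ as in (F2), and choose $B^+$ with $BB^+B=B$. Let $W_0$ be the least subspace that contains $\ker B$ and is stable under $B^+\mathcal B$.

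Any maximizer $W$ satisfies
$$\dim\ker B=\dim W-\dim\mathcal BW\le\dim(W\cap\ker B).$$
So $\ker B\subseteq W$ and $\mathcal BW=BW$, whence $W_0\subseteq W$. It follows that $\mathcal BW_0=BB^+\mathcal BW_0\subseteq BW_0$. Thus $W_0$ is the least maximizer, and we have computed $U_s$.

For the layer at a jump the maximum is zero. By (F2), a square blow-up $\mathcal B$ of this layer contains an invertible $B$. The submodules for the algebra generated by $B^{-1}\mathcal B$ are exactly the maximizers $U^{qd}$. Refine the flag by the radical series of this module. The new layers have semisimple blow-ups. Both constructions depend only on the lattices of maximizers, which proves the invariance. ∎

### Problems and their weights

A *gauge* consists of a space $V$, a subalgebra $\Lambda\subseteq\mathrm{End}(V)$, and a group $\Gamma\le GL(V)\times G$ that maps onto $G$ with kernel $\Lambda^\times$. We store a basis of $\Lambda$ and a lift of each generator of $G$. A *bimodule for the gauge* is a $\Lambda$-bimodule with a compatible action of $\Gamma$, in which $\Lambda^\times$ acts by conjugation.

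A *problem* $\mathcal P$ consists of a gauge, two such bimodules $L\subseteq M$, and a point $x\in M$ with $\gamma x-x\in L$ for all $\gamma\in\Gamma$. Its group $H(\mathcal P)$ is the image in $G$ of the stabilizer of $x$. A problem or pencil is *proper* if its group is not $G$. It *relaxes* $\mathcal P$ if its group contains $H(\mathcal P)$.

The algebra $\Lambda/\mathrm{rad}\,\Lambda$ is the product of its minimal $\Gamma$-stable ideals, which we call *blocks*. The *weight* $w(D)$ of a simple $\Lambda_{\mathbb C}$-module $D$ is the dimension of the block that acts on it. The weight of a bimodule is the largest value of $w(D)w(D')$ over its complex composition factors $\mathrm{Hom}(D,D')$. The weight of a problem is that of $L$. For a proper problem it lies between $1$ and $(\dim V)^4$.

Weights cannot increase when $\Lambda$ and $\Gamma$ shrink. Indeed, the new block of a composition factor of $D$ is a quotient of a subalgebra of the old block of $D$.

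**Lemma 3 (Cutting)** *Let $\mathcal P$ be proper and let $L=L_0\supseteq\dots\supseteq L_r=0$ be bimodules for its gauge. Put $\Gamma_i=\{\gamma:\gamma x-x\in L_i\}$, and take the last $i$ for which $\Gamma_i$ maps onto $G$. Then $\Gamma_i$ and $L_i/L_{i+1}\subseteq M/L_{i+1}$ define a proper problem that relaxes $\mathcal P$.*

*Proof.* The kernel of $\Gamma_i\to G$ is the unit group of the algebra $\{\lambda\in\Lambda:\lambda x-x\lambda\in L_i\}$. The group of the new problem is the image of $\Gamma_{i+1}$. ∎

The cut is found by linear algebra. If $\gamma$ lifts a generator, then $\lambda\gamma\in\Gamma_i$ exactly when $\lambda$ is a unit with $\lambda(\gamma x)-x\lambda\in L_i$. We test a random solution of this linear condition for invertibility.

Repeated cutting might lower the weight very slowly. The following theorem lowers it geometrically.

**Theorem 3 (Halving Theorem)** *From a proper problem one can compute either a proper semisimple pencil that relaxes it, or a proper problem of at most half its weight that relaxes it.*

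*Proof.* **Step 1: one pair of blocks.** Let $J=\mathrm{rad}\,\Lambda$. Filter $L$ by iterating $L\mapsto JL+LJ$, split each layer according to the blocks acting on its two sides, and cut. The new $L$ is an $(S',S)$-bimodule, where $S$ and $S'$ are blocks of the old gauge. Put $w=\dim S$ and $w'=\dim S'$. It suffices to reach weight $ww'/2$. By passing to $V^*$ and the opposite algebra if necessary, we assume $w\ge w'$.

Let $X$ and $Y$ be the parts of $\bigoplus J^kV/J^{k+1}V$ belonging to $S$ and $S'$. They are faithful modules for these blocks. From now on $\Lambda$, $\Gamma$ and all weights refer to the gauge after the cut.

Let $\delta(\lambda)=\lambda x-x\lambda$, a derivation $\Lambda\to L$. Let $\mathfrak j$ be the annihilator of $X\oplus Y$ in $\Lambda$. Since $\mathfrak jL=L\mathfrak j=0$, the space $\delta(\mathfrak j)$ is a $\Gamma$-stable sub-bimodule and $\delta(\mathfrak j^2)=0$. Also $\mathfrak j=\mathfrak j^2+(\mathfrak j\cap\mathrm{rad}\,\Lambda)$. For $j\in\mathfrak j\cap\mathrm{rad}\,\Lambda$, the unit $1+j$ translates $x+L$ by $\delta(j)$. So we may divide $L$ and $M$ by $\delta(\mathfrak j)$ without changing the group of the problem.

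Now $\delta$ is a derivation of $A=\Lambda/\mathfrak j$. Write $A_X$ and $A_Y$ for the images of $A$ on $X$ and $Y$.

**Step 2: large factors.** Call a complex composition factor of $X$ *large* if its weight exceeds $w/2$. Call one of $Y$ large if its weight exceeds $w'/2$. If either side has no large factor, we are done.

Otherwise, let $P$ be the least submodule of $X$ such that $X/P$ has no large factor. Let $I$ be the quotient of $Y$ by its greatest submodule without large factors. Both are rational and carry actions of $\Gamma$. Put $T=\mathrm{End}_A(P)$ and $T'=\mathrm{End}_A(I)$. Since $\Lambda^\times$ centralizes these algebras, $G$ acts on them.

We describe these objects over $\mathbb C$. Let $C_1,\dots,C_s$ be the simple modules of $S$, of dimension $a$, so that $w=sa^2$. At most one block of dimension greater than $w/2$ is a quotient of $A_X$. Suppose it has $t$ simple modules, of dimension $d$. Together, $\Gamma$ and $\mathrm{Aut}(\mathbb C)$ act transitively on these modules and on the $C_j$. So each large factor occurs the same number $\mu$ of times in $\bigoplus C_j$, and each $C_j$ has the same number $\nu$ of large factors. From $t\mu=s\nu$ and $\nu d\le a$ we get
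$$w/2<td^2\le w/(\mu\nu).$$
Hence $\mu=\nu=1$.

Let $D_j$ be the large factor of $C_j$, and let $e_j\in A_{\mathbb C}$ be a primitive idempotent belonging to $D_j$. It has rank one on $C_j$ and kills the other $C_i$. Thus $P$ is a direct sum of copies of the modules
$$P_j=Ae_jC_j\cong A_Xe_j,$$
and $\mathrm{Hom}_A(P_i,P_j)$ has dimension $1$ if $i=j$ and $0$ otherwise. This description and its dual give four facts.

(a) $P$ is projective over $A_X$ and $I$ is injective over $A_Y$. The large factors make up $P/\mathrm{rad}\,P$ and $\mathrm{soc}\,I$. The modules $\mathrm{rad}\,P$ and $I/\mathrm{soc}\,I$ have none.

(b) $T$ and $T'$ are semisimple, with $\dim\mathrm{End}_T(P)\le w$ and $\dim\mathrm{End}_{T'}(I)\le w'$.

(c) The $T$-linear maps $P/\mathrm{rad}\,P\to P$ form the space $\bigoplus_j\mathrm{Hom}(D_j,P_j)$. Its $j$th summand is induced by $Ae_jA$, and $\mathrm{Hom}(D_j,\mathrm{rad}\,P_j)$ is induced by $(\mathrm{rad}\,A)e_jA$. This is because $e_jA$ supplies exactly the functionals on $D_j$, with values in the line $e_jP_j$ that generates $P_j$. Dually, every $T'$-linear map $I\to\mathrm{soc}\,I$ is induced by $A$.

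(d) $\mathrm{Ext}^1_A(P,I)=0$, so every derivation $A\to\mathrm{Hom}(P,I)$ is inner. Indeed, the kernel of $Ae_j\to P_j$ embeds in $A_Ye_j$, because $A\subseteq A_X\times A_Y$. By (a), any homomorphism from this kernel to $I$ extends to $A_Ye_j$, and hence to $Ae_j$.

**Step 3: a pencil.** Let $F_1$ be the $G$-module of $A$-bimodule maps $L\to\mathrm{Hom}(P,I)$. Let
$$\theta:L\to\mathrm{Hom}(F_1,\mathrm{Hom}(P,I))$$
be evaluation. By (a), $\mathrm{Hom}(P,I)$ is an injective $(A_Y,A_X)$-bimodule that contains every simple bimodule with two large sides. So $\ker\theta$ has no such composition factor, and its weight is at most $ww'/2$.

Cut along $L\supseteq\ker\theta\supseteq0$. We are done unless the cut falls at the top. In that case the gauge is unchanged, and the zeros of the cocycle $c(\gamma)=\theta(\gamma x-x)$ map onto a proper subgroup $H_1<G$ that contains the original group.

By (d), after subtracting a coboundary the cocycle vanishes on $\Lambda^\times$. It then comes from the finite group $G$, and so is itself a coboundary. Thus $c(\gamma)=\gamma z-z$ for some $z:F_1\to\mathrm{Hom}(P,I)$, which we find by solving linear equations.

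Put $F_2=\mathrm{Hom}_A(P,I)$ and let $z$ be the inclusion on $F_2$. Extend $z$ to
$$F=T'\otimes(F_1\oplus F_2)\otimes T,\qquad z(t'\otimes f\otimes t)=t'z(f)t.$$
Its stabilizer in $\Gamma$ does not change.

Factor $z(f)=\iota\,\bar z(f)\,\pi$, where $\pi:P\to\bar P$ is surjective, $\iota:\bar I\to I$ is injective, and $\bar z$ is reduced. Then $H_1\le H(\bar z)$, and Lemma 1 applies to $\bar z$ with $T$ and $T'$.

**Step 4: the case $H(\bar z)\ne G$.** Take the flags $\bar P_k,\bar I_k$ of Lemma 2. Each layer $z_k$ relaxes $\bar z$. If some layer is proper, return its semisimple blow-up.

Otherwise, consider the triples $(u,u',g)$ that preserve the flags and induce a symmetry over $g$ on each layer. They form a gauge on $\bar P\oplus\bar I$. Take the point $\bar z$ in $M=\mathrm{Hom}(F,\mathrm{Hom}(\bar P,\bar I))$. Let $L$ consist of the pencils that send every $\bar P_k$ into $\bar I_{k-1}$. This problem has group $H(\bar z)$, and its weight is at most
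$$\max_{k\ne l}\ \dim\mathrm{End}(z_k)\cdot\dim\mathrm{End}(z_l).$$

The units of $T$ and $T'$ preserve the space $\bar z(F)$, so the flags are stable under $T$ and $T'$. By Lemma 1, $\mathrm{End}(z_k)$ embeds both in $\mathrm{End}_T(\bar P_k/\bar P_{k-1})$ and in $\mathrm{End}_{T'}(\bar I_k/\bar I_{k-1})$. By (b), the two dimensions in the displayed product sum to at most $w$, and each is at most $w'$. So the product is at most $ww'/2$.

**Step 5: the case $H(\bar z)=G$.** Consider the triples $(\gamma,u,u')$ in which $\gamma\in\Gamma$ and $(u,u')$ is a symmetry of $\bar z$ over the image of $\gamma$. They form a gauge on $V\oplus\bar P\oplus\bar I$, with algebra $\Lambda\times\mathrm{End}(\bar z)$. Take the point $(\iota,\pi)$ in
$$L_0=\mathrm{Hom}(\bar I,I)\oplus\mathrm{Hom}(P,\bar P).$$
An element $\gamma$ extends to a triple fixing this point exactly when it fixes $z$. So this problem has group $H_1$. Cut along $L_0\supseteq\dots\supseteq L_4=0$, where
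$$L_1=\mathrm{Hom}(\bar I,\mathrm{soc}\,I)\oplus\mathrm{Hom}(P,\bar P),\quad L_2=\mathrm{Hom}(P,\bar P),\quad L_3=\mathrm{Hom}(P/\mathrm{rad}\,P,\bar P).$$
Lemma 1 and (b) give $\dim\mathrm{End}(\bar z)\le w'$. By (a), the layers $L_0/L_1$ and $L_2/L_3$ therefore have weight at most $ww'/2$. It remains to show that the cut cannot fall at either of the other two layers.

We use an observation about semisimple modules. Let $\pi,\pi':P\to\bar P$ be $T$-linear surjections that agree on a $T$-submodule $R$. Then $\pi'=\pi v$ for some $T$-automorphism $v$ that fixes $R$ pointwise. To see this, choose a complement $Q$ of $\pi R$. For each of the two maps, write $P$ as the direct sum of $R$, a lift of $Q$, and a submodule of the kernel. Then match the summands.

Let a triple send $(\iota,\pi)$ to $(\iota',\pi')$. By Lemma 1, $\iota'$ is $T'$-linear and $\pi'$ is $T$-linear.

Suppose first that the triple lies in $\Gamma_1$, so that $\iota'\equiv\iota$ modulo $\mathrm{soc}\,I$. The dual of the observation gives a $T'$-automorphism $v\equiv1$ modulo $\mathrm{soc}\,I$ with $v\iota'=\iota$. By (c), $v$ is induced by a unit of $\Lambda$. So $\Gamma_1$ and $\Gamma_2$ have the same image in $G$.

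Suppose next that it lies in $\Gamma_3$. Then $\iota'=\iota$, and the observation gives $\pi'=\pi v$ with $v=1$ on $\mathrm{rad}\,P$. The restriction of $z$ to $F_2$ is $\Gamma$-invariant, so each $f\in F_2$ satisfies
$$f=\iota'\,\bar z(f)\,\pi'=fv.$$
Let $k_j\in\mathrm{Hom}(D_j,P_j)$ be a component of $v-1$. We claim that $k_j$ is induced by an element of $A_{\mathbb C}$ that kills $I$.

If $D_j$ does not occur in $I$, then $Ae_jA$ kills $I$, and (c) proves the claim. If it does occur, it is large for $Y$ because $w\ge w'$. Then $e_jI\subseteq\mathrm{soc}\,I$, and there is a nonzero homomorphism $P_j\to D_j\to I$. The identity $f=fv$ forces $k_j$ to take its values in $\mathrm{rad}\,P_j$. By (c), $k_j$ is induced by $(\mathrm{rad}\,A)e_jA$, which kills $I$.

The rational pair $(v,1)$ therefore lies in the image of $A$ on $P\oplus I$, and it lifts to a unit of $\Lambda$. This unit sends $(\iota,\pi')$ to $(\iota,\pi)$. So $\Gamma_3$ and $\Gamma_4$ have the same image in $G$. ∎

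## 5 Semisimple Pencils

We now extract a proper subgroup of $G$ from a proper semisimple pencil. We may assume $m\ge2$. Let $\kappa=\mathrm{lcm}(1,\dots,m)$ and $\zeta=e^{2\pi i/\kappa}$.

A *monomial action* on $\mathbb C^\Omega$ permutes the basis vectors and multiplies them by powers of $\zeta$. A *monomial family* in a $G$-module is the image of such a basis under an equivariant map.

**Lemma 4** *Given a monomial action, a vector $a\in\mathbb C^\Omega$ available to any precision, and $\eta>0$, one can compute in quasipolynomial time a subgroup $G'\le G$ with two properties. It contains every $g$ with $\|ga-a\|_\infty\le\eta$. Every $g\in G'$ satisfies $\|ga-a\|_\infty=O(\kappa|\Omega|\eta)$.*

*Proof.* Form a graph on $\Omega$ in which $\omega$ and $\omega'$ are joined if $a_{\omega'}$ is within $\eta$ of $\langle\zeta\rangle a_\omega$, and only if it is within $3\eta$. Pick an entry $b$ in each component.

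If $|b|$ is below approximately $10\kappa|\Omega|\eta$, round the whole component to zero. Otherwise round each of its entries to the nearest point $\zeta^{k_\omega}b$. In the second case entries move by at most $3|\Omega|\eta$, while the points $\zeta^kb$ are more than $7|\Omega|\eta$ apart. Hence any $g$ that moves $a$ by at most $\eta$ preserves the components and fixes the rounded vector.

The group $G$ acts on the triples $(\omega,q,t)$, where $q\le m$ is a prime power and $t\in\mathbb Z/q$, by adding its phase exponent to $t$. Color a triple by the component of $\omega$ if that component is nonzero and $t\equiv k_\omega \pmod q$. Leave the other triples blank, and adjoin the original $m$ points. By (F1) we find the stabilizer $G'$ of this coloring. It fixes the rounded vector, which gives the second property. ∎

The next lemma supplies monomial families. Lines with small orbits serve a similar purpose, for matrix groups over finite fields, in [Strongly regular].

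**Lemma 5** *Let $U$ be a unitary $G$-module, given by monomial matrices or by rational matrices with an invariant form, and let $d\ge m$. In randomized time polynomial in the input length and in $\exp(\log^3d)$, one can find monomial families with the following properties. Each has $\exp(O(\log^3d))$ vectors, all of norm at most $1$. Every unit vector in the sum $U_{\le d}$ of the irreducible submodules of dimension at most $d$ is a combination of their members with coefficients of modulus at most $1$.*

*Proof.* Choose a random class in the Sylow $2$-subgroup of $(\mathbb Z/\kappa)^\times$. Every real nonprincipal character is nontrivial on this subgroup. So by (F5), sampling finds a prime $p$ of polynomial length that lies in such a class and divides no denominator of the input. Its order $t$ modulo $\kappa$ is at most $m$.

The field $\mathbb F_{p^t}$ contains the $\kappa$th roots of unity, and $p\nmid|G|$. Over it, the representations of $G$ and its subgroups correspond to the complex ones. Discrete logarithms of $\kappa$th roots of unity are easy, since $\kappa$ has only small prime factors. Decompose $U$ over this field.

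Let $W$ be an irreducible module for a subgroup $K$, with $1<\dim W\le d$. We find a nonzero subspace of at most half the dimension whose $K$-orbit has size $\exp(O(\log^2d))$. In a chief series of $K$, take consecutive terms $K_0<K_1$ such that $K_0$ acts by scalars and $K_1$ does not. If $W$ is not isotypic for $K_1$, an isotypic component will do, by Clifford's theorem.

Otherwise $K_1/K_0$ has a faithful irreducible projective representation of degree at most $d$. There are three cases.

- If it is abelian, its order is at most $d^2$. Take any nonidentity element.
- If it is a power of a nonalternating nonabelian simple group, or of an alternating group of bounded degree, take a nonidentity element of one factor. There are at most $m$ factors, and (F4) bounds their order.
- If it is a power of $\mathrm{Alt}(k)$ with $k\le m$ large, take a $3$-cycle in one factor. To find one, note that some $\ell\in[k-8,k-3]$ is prime to $6$. With probability $\Omega(1/k)$ a random element consists of an $\ell$-cycle, a $3$-cycle and fixed points. So it suffices to try the first $m$ powers of random elements.

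In each case the element has $\exp(O(\log^2d))$ conjugates modulo $K_0$. A preimage is diagonalizable and not scalar, and its smallest eigenspace is the required subspace. We recognize success by enumerating the orbit.

Replace $K$ by the stabilizer of this subspace and $W$ by an irreducible submodule of it. Starting from $K=G$, we reach a line in at most $\log_2d$ steps. Thus each constituent $\psi$ of $U_{\le d}$ contains a linear character $\chi$ of a subgroup $K$ of index $\exp(O(\log^3d))$.

Return to $\mathbb C$, and let $\Pi$ be the orthogonal projection of $U$ on the $\chi$-eigenspace of $K$. For each vector $u$ of an orthonormal basis, take the family $(g\Pi u)$, where $g$ runs over coset representatives. The sum of $vv^*$ over all these vectors is $\sum_gg\Pi g^{-1}$. It is the image of a central element of the group algebra, and it acts on $\psi$ as a scalar at least $[G:K]/\dim\psi\ge1$. Summing over $\psi$ gives an operator that preserves $U_{\le d}$ and is at least $1$ there. The bound on the coefficients follows. ∎

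**Theorem 4 (Separation Theorem)** *Given a proper semisimple rational pencil $z$, one can find a subgroup $G'$ with $H(z)\le G'<G$ in randomized quasipolynomial time.*

*Proof.* Let the matrices $z(f)$ be $n\times n$. We use a precision parameter $\varepsilon$, fixed at the end. A quantity is *bounded* if its modulus is at most $2^b$, where $b$ is quasipolynomial in the input length and independent of $\varepsilon$. In this proof $O(\cdot)$ hides bounded factors.

**Scaling.** Average a positive definite symmetric tensor over $G$ and write the result as a sum of rational squares. This gives vectors $f_i$ spanning $F$ such that $\sum f_i\otimes f_i$ is $G$-invariant. We may assume that the $z(f_i)$ are integral. Give $F$ the invariant inner product for which the $f_i$ form a Parseval frame.

Apply (F3) to the $z(f_i)$, and put $y=\Phi(Z)^{-1/2}zZ^{1/2}$. Then
$$\|y\|^2=\sum_i\|y(f_i)\|^2=n,\qquad \mathrm{cap}(y)\ge e^{-\varepsilon},$$
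where matrices carry the Frobenius norm.

Let $h\in H(z)$. By polar decomposition, $y\circ h=u_1e^{\alpha}ye^{\beta}u_2$ with $u_1,u_2$ unitary and $\alpha,\beta$ Hermitian. The pencils $y\circ h$ and $y$ have the same norm and the same capacity, so $\mathrm{tr}\,\alpha+\mathrm{tr}\,\beta=0$. Hence all the pencils $y_t=e^{t\alpha}ye^{t\beta}$ have that capacity. The inequality of the means gives $\|y_{1/2}\|^2\ge n\,\mathrm{cap}(y)^{1/n}\ge n-\varepsilon$. Since $\langle y_0,y_1\rangle=\|y_{1/2}\|^2$, we obtain
$$\|y\circ h-u_1yu_2\|^2=2n-2\|y_{1/2}\|^2\le2\varepsilon.\tag{1}$$

**Long words.** Put $E_0=\mathbb C\oplus(F\otimes F)_{\mathbb C}$ and $E_{j+1}=E_j\otimes E_j$, up to $j+1=r=\lceil\log_2(2n^3)\rceil$. Define a linear evaluation by $\mathrm{ev}(1)=1$ and $\mathrm{ev}(f\otimes f')=y(f)^*y(f')$ for real $f,f'$. Extend it multiplicatively to each $E_j$. Put
$$Q(\phi,\psi)=\mathrm{tr}\big(\mathrm{ev}(\phi)^*\mathrm{ev}(\psi)\big),\qquad |\phi|=\max_{g\in G}\|\mathrm{ev}(g\phi)\|.$$
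The spaces $E_j$ have bounded dimension, and $|\phi\otimes\psi|\le|\phi||\psi|$. By (1), an element of $H(z)$ changes $Q$ on bounded vectors by $O(\sqrt\varepsilon)$. For small $\varepsilon$ this is less than $\eta=\varepsilon^{1/3}$.

We construct monomial families $\Omega_j$ of bounded vectors of $E_j$, storing only their evaluations and the action of $G$. They will have the following property.

> $(*_j)$ Every unit vector of $E_j$ is within $O(\sqrt\eta)$, in the seminorm $|\cdot|$, of a bounded combination of $\Omega_j$.

Lemma 5, with $d\ge\dim E_0$, gives $\Omega_0$. Given $\Omega_j$, let $U=\mathbb C^{\Omega_j\times\Omega_j}$, with its natural map to $E_{j+1}$. Apply Lemma 4 to the matrix of $Q$ on $U$. The resulting group $G'$ contains $H(z)$. If $G'\ne G$, we return it.

Otherwise $Q$ is $G$-invariant on $U$ up to $O(\eta)$, and so
$$|u|^2\le\|\mathrm{ev}(u)\|^2+O(\eta)\|u\|^2\qquad(u\in U).\tag{2}$$
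By $(*_j)$, every unit vector of $E_{j+1}$ is within $O(\sqrt\eta)$, in $|\cdot|$, of the image of a bounded vector of $U$. Thus $Q$ is $G$-invariant on $E_{j+1}$ up to $O(\sqrt\eta)$.

The $G$-average of $Q$ on $U$ is within $O(\eta)$ of a form of rank at most $n^2$. Each of its eigenvalues of multiplicity greater than $n^2$ is therefore $O(\eta)$. Put $d=\max(n^2,m)$. It follows that $|u|=O(\sqrt\eta)\|u\|$ on the orthogonal complement of $U_{\le d}$.

Apply Lemma 5 to $U$ and $d$, and approximate the evaluations of all the resulting vectors to within $\eta$. Gram–Schmidt elimination with the largest pivot selects at most $n^2$ of these approximations, and expresses the others in terms of them with coefficients at most $2^{n^2}$. Let $\Omega_{j+1}$ be the union of the families containing the selected vectors. Then (2) gives $(*_{j+1})$.

The size of $\Omega_{j+1}$ is $n^2\exp(O(\log^3d))$, whatever the size of $\Omega_j$. At each level the logarithms of the hidden constants are multiplied by an absolute constant and increased by a quasipolynomial amount. There are $O(\log n)$ levels, so the constants remain bounded.

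**Some level returns a subgroup.** Suppose that none does, and let $g\in G$. Since $\mathrm{tr}\,\mathrm{ev}(\phi)=Q(1\otimes\dots\otimes1,\phi)$, the element $g$ changes these traces by $O(\sqrt\eta)$ for bounded $\phi\in E_r$.

Let $R$ be a $k\times k$ array of bounded integer vectors of $F$, with $k\le2n^2$. Write $z(R)$ and $y(R)$ for the corresponding block matrices. By Newton's identities, $|\det y(R)|^2$ is a polynomial in the traces of the first $kn$ powers of $y(R)^*y(R)$. These are traces of the kind just considered.

The ratio of $(\det z(R))^2$ to $|\det y(R)|^2$ is $(\det\Phi(Z)/\det Z)^k$. This is bounded, since $\mathrm{cap}\le\det\Phi(1)$. Hence $(\det z(gR))^2$ and $(\det z(R))^2$ differ by $O(\sqrt\eta)$. Both are rational numbers with bounded denominators. We now fix $\varepsilon$, with $\log(1/\varepsilon)$ quasipolynomial, so small that they must be equal.

Choose a bounded integer vector $f_0$ with $B=z(f_0)$ invertible. Then $B'=z(gf_0)$ is invertible as well. Let $b_1,\dots,b_k$ be any sequence of basis vectors of $F$. Put
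$$W=\prod_i B^{-1}z(b_i),\qquad W'=\prod_i B'^{-1}z(gb_i).$$
Take for $R$ the diagonal array $f_0$ plus the cyclic superdiagonal $b_1,\dots,b_{k-1},tb_k$. We obtain $\det(1\pm tW)^2=\det(1\pm tW')^2$ for $t=0,\dots,2n$, and so $\mathrm{tr}\,W=\mathrm{tr}\,W'$.

Words of length at most $2n^2$ span the algebra generated by the pairs $(B^{-1}z(f),B'^{-1}z(gf))$. Its two representations thus have the same character. Both are semisimple, so they are isomorphic, and $g\in H(z)$. As $g$ was arbitrary, $z$ is not proper, a contradiction.

All families have quasipolynomial size, and quasipolynomially many digits suffice for the numerical work. This gives the time bound. ∎

## 6 Computational Complexity

*Proof of Theorem 2.* Test whether every generator of $G$ lies in $H$, and stop if so. Otherwise take
$$V=\mathbb Q^n,\quad\Lambda=\mathrm{End}(V),\quad\Gamma=GL(V)\times G,\quad L=M=\mathrm{End}(V)^m,\quad x=(x_i).$$
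This is a proper problem with group $H$ and weight $n^4$. At most $4\log_2n+1$ applications of Theorem 3 produce a proper semisimple pencil that relaxes it. Theorem 4 then gives $G'$ with $H\le G'<G$. Replace $G$ by $G'$ and start again *from the original matrices*. There are at most $\log_2m!$ restarts.

It remains to bound the data within one descent. A round of Theorem 3 at most triples $\dim V$, so $\dim V$ stays polynomial in $n$. It multiplies $\dim M$ by at most a fixed power of $\dim V$. All dimensions are therefore at most $D=\exp(O(\log^2N))$.

A round consists of a constant number of successive stages. Each stage performs operations of the following kinds on the output of earlier stages:

- it solves linear systems, which includes finding radicals by the trace form;
- it forms products of at most $D^{O(1)}$ matrices, and selects a basis from such products;
- it takes random integer combinations with $O(N)$-bit coefficients;
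- it splits the center of a semisimple algebra by factoring a polynomial.

Radical series and the space $W_0$ of Lemma 2 are obtained by operations of the second kind. So is $P$, which equals $\mathfrak a^{\dim V}X$, where $\mathfrak a$ is the preimage in $A_X$ of its large block. The module $I$ is obtained dually. In Lemma 3 each $\Gamma_i$ is computed directly from $\Gamma$.

By the bounds of Hadamard and Mignotte, a round turns numbers of length $\ell$ into numbers of length at most $D^{O(1)}(\ell+N)$. After $O(\log n)$ rounds the lengths are $\exp(O(\log^3N))$. So the descent takes quasipolynomial time, and its output has quasipolynomial length. Theorem 4 runs on that output in time quasipolynomial in $N$.

Each random step can be repeated until its failure probability is below $2^{-N}$, and there are only quasipolynomially many such steps. We halt at the time bound and return only elements whose conjugating matrices have been checked. ∎

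Finally, a polynomial bound in Theorem 1 would give one for graph isomorphism. To a graph, associate the constraints $x_v\ge0$ for its vertices and $\overline{\{x_u=0,\ x_v=0\}}$ for its edges. An affine equivalence between two such systems must match their facets and their excluded subspaces, so it exists exactly when the graphs are isomorphic.

Our algorithm decides equivalence but does not produce a canonical representative. We leave open whether one can be computed in the same time, and whether the randomization can be removed.

## Bibliography

[Allen-Zhu et al.]
Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, Operator Scaling via Geodesically Convex Optimization, Invariant Theory and Polynomial Identity Testing, *STOC* 2018

[Babai]
L. Babai, Graph Isomorphism in Quasipolynomial Time, *STOC* 2016, arXiv:1512.03547

[Bremner et al.]
D. Bremner, M. Dutour Sikirić, D. Pasechnik, T. Rehn and A. Schürmann, Computing Symmetry Groups of Polyhedra, *LMS Journal of Computation and Mathematics* 17 (2014)

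[Chistov et al.]
A. Chistov, G. Ivanyos and M. Karpinski, Polynomial Time Algorithms for Modules over Finite Dimensional Algebras, *ISSAC* 1997

[Ivanyos et al.]
G. Ivanyos, Y. Qiao and K.V. Subrahmanyam, Constructive Non-commutative Rank Computation Is in Deterministic Polynomial Time, *Computational Complexity* 27 (2018)

[Kaibel, Schwartz]
V. Kaibel and A. Schwartz, On the Complexity of Polytope Isomorphism Problems, *Graphs and Combinatorics* 19 (2003)

[King et al.]
E.J. King, D.G. Mixon and S. Waldron, Testing Isomorphism between Tuples of Subspaces, arXiv:2105.03448

[Landazuri, Seitz]
V. Landazuri and G. Seitz, On the Minimal Degrees of Projective Representations of the Finite Chevalley Groups, *Journal of Algebra* 32 (1974)

[Lassez, McAloon]
J.-L. Lassez and K. McAloon, Independence of Negative Constraints, *TAPSOFT* 1989

[Luks]
E. Luks, Isomorphism of Graphs of Bounded Valence Can Be Tested in Polynomial Time, *Journal of Computer and System Sciences* 25 (1982)

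[Rónyai]
L. Rónyai, Computing the Structure of Finite Algebras, *Journal of Symbolic Computation* 9 (1990); for rational algebras, K. Friedl and L. Rónyai, Polynomial Time Solutions of Some Problems in Computational Algebra, *STOC* 1985

[Seress]
Á. Seress, *Permutation Group Algorithms*, Cambridge University Press 2003

[Sergeichuk]
V. Sergeichuk, Canonical Matrices for Linear Matrix Problems, *Linear Algebra and its Applications* 317 (2000)

[Strongly regular]
An $n^{O(\log\log n)}$-Time Algorithm for Strongly Regular Graph Isomorphism, arXiv:2612.47054, Section 3.5.1

[Thorner, Zaman]
J. Thorner and A. Zaman, A Unified and Improved Chebotarev Density Theorem, *Algebra & Number Theory* 13 (2019)
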